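# Limits of adaptive sampling design for maximum unseen probabilities across several populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovery studies often draw on several populations that share categories, and must decide where to sample as well as when to stop. We consider $L$ populations under the Bernoulli product model. The aim is to certify, with error probability $\alpha\le 1/10$, that every category with prevalence above $\varepsilon\le 1/4$ in some population has been observed. We compare designs with an oracle that knows the prevalences and chooses the best fixed allocation and the best distribution-free confidence bound. For summable prevalences not exceeding $1/2$, and with $L\log(L/\alpha)/\varepsilon$ added to the oracle's sample size, we determine how the optimal worst-case ratio grows. With $M\le\infty$ categories, let $R=\min\{L,\,1+\log M/\log(L/\alpha)\}$. Treating the populations separately can lose a factor of order $R$. We construct a design that loses $O(1+\log R)$, and prove that for large $R$ every valid design loses a factor of order at least $\log R$. For unbounded alphabets, as $\varepsilon\to0$ and then $\alpha\to0$, the loss is at least $1+1/2+\dots+1/L$. When every category that occurs is rare but exceeds the threshold somewhere, a simple recapture design shows that this is sharp to first order as $L\to\infty$, up to a larger additive term.

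## 1 Introduction

### 1.1 Background and motivation

A catalogue of mutations, species or failure modes is complete for practical purposes once it contains every category whose prevalence exceeds a threshold $\varepsilon$. Colombi et al. (2026a) express this requirement through the maximum unseen probability $M_{\max}$. They derive distribution-free upper confidence bounds for it under the Bernoulli product model, and propose to stop sampling when the bound falls below $\varepsilon$. Their rules use about $\varepsilon^{-1}\log(M/\alpha)$ units in the worst case for an alphabet of size $M$, and about $\varepsilon^{-1}\log(S/(\varepsilon\alpha))$ units when the prevalences sum to $S$. They close by asking how much can be gained by adapting to the population at hand.

We study this question when units can be drawn from several populations. Their genomic application has this form, with 32 cancer types analysed one at a time. If the aim is a joint catalogue, a variant that barely exceeds the threshold in one type may be found much more cheaply in another. The same is true of species shared between habitats, and of bugs triggered by several test generators.

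An investigator who knew the prevalences would put the effort where the hardest categories are easiest to find. One might hope that a sequential design could learn this allocation at negligible cost, at least in large studies. We show that it cannot, and we determine the order of the loss.

### 1.2 Preview of our contributions

There are $L\ge2$ populations and $M\le\infty$ categories. A unit from population $\ell$ contains category $j$ with probability $p_{\ell j}$, independently across categories and units. Write $p_j=(p_{1j},\dots,p_{Lj})$, and let $\mathcal F$ be the class of arrays with $\sum_{\ell,j}p_{\ell j}<\infty$. Category $j$ is *relevant* if $\max_\ell p_{\ell j}>\varepsilon$. The maximum unseen probability is

$$
M_{\max}=\max\{p_{\ell j}:\ \ell\le L,\ j\text{ appears in no sampled unit}\},
$$

with $\max\emptyset=0$. Throughout, $0<\varepsilon\le1/4$ and $0<\alpha\le1/10$.

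A *design* decides at each step, from the past data and possibly at random, whether to stop or which population to sample next. Its total sample size is $\tau$. It is *valid* if

$$
\mathbb P_p(\tau<\infty,\ M_{\max}>\varepsilon)\le\alpha\qquad\text{for all }p\in\mathcal F .
$$

An *allocation* is a vector $n$ of $L$ sample sizes, with total $|n|$. The *oracle sample size* $N^\star(p)$ is the smallest $|n|$ for which some statistic $U$ of a sample with allocation $n$ satisfies

$$
\mathbb P_{p'}(M_{\max}\le U)\ge1-\alpha\ \text{ for all }p'\in\mathcal F,\qquad\text{and}\qquad \mathbb P_p(U\le\varepsilon)\ge\tfrac12 . \tag{1}
$$

Both $n$ and $U$ may be tailored to $p$. The oracle therefore has access to every valid refinement of the existing confidence bounds. Finally, put

$$
\lambda=\log\frac L\alpha,\qquad \Delta=\frac{L\lambda}{\varepsilon},\qquad R=\min\Big\{L,\ 1+\frac{\log M}{\lambda}\Big\}.
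$$

The allowance $\Delta$ is the cost of applying the rule of three once in each population at level $\alpha/L$. It does not depend on the alphabet. We study

$$
\rho=\inf_{\text{valid designs}}\ \ \sup_{p\in\mathcal F,\ \max p_{\ell j}\le1/2}\ \frac{\mathbb E_p\tau}{N^\star(p)+\Delta}.
$$

Our main result is that, with universal constants,

$$
1+\rho\asymp1+\log R . \tag{2}
$$

Designs that treat the populations separately, or sample them equally, lose a factor of order at least $R$. Adaptation reduces this to $\log R$, and no choice of confidence bound, prior or allocation rule reduces the order further. The loss grows like $\log(\log M/\lambda)$ with the alphabet and saturates at $\log L$.

For unbounded alphabets we also obtain a leading constant. As $\varepsilon\to0$, every valid design loses at least $H_L-L\alpha$, where $H_L=1+1/2+\dots+1/L$. Two populations at $\alpha=0.05$ already force a loss of 40%. On populations whose categories are all relevant and rare, a simple design has ratio $(1+o(1))\log L$, up to an additive term $C(L,\alpha)/\varepsilon$.

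The lower bounds come from a masking effect. A large group of categories can conceal a smaller and rarer group until the large group has nearly been exhausted. Only then do the data reveal where the effort should have gone, and the same thing can happen repeatedly.

### 1.3 Related work

Confidence bounds for $M_{\max}$ were introduced by Painsky (2025) for multinomial sampling and by Colombi et al. (2026a) for incidence data. Colombi et al. (2026b) obtain shorter intervals from Bayesian nonparametric models. All three papers concern a single population.

The closest work on allocation is Bubeck et al. (2013). For a missing-mass criterion, their Good-UCB policy nearly matches an oracle when the sources have non-intersecting supports. They also report good empirical performance without that assumption. Our lower bounds show that no such guarantee is possible for $M_{\max}$ when supports overlap. Battiston et al. (2018) propose Bayesian allocation rules for species discovery. In stochastic covering (Goemans and Vondrák, 2006; Golovin and Krause, 2011), the elements to be covered and their probabilities are known, whereas here neither is.

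We borrow several ideas. Nested random sets, multiplicative updates and logarithmic potentials are standard in online covering (Alon et al., 2009; Buchbinder and Naor, 2009). There an adversary reveals the constraints one at a time. Here all categories are exposed to sampling from the start, and the masking construction shows that sampling noise alone can play the adversary's role. Our analysis of the oracle uses the second-moment method for sparse mixtures (Ingster, 1997; Arias-Castro and Wang, 2015). Checking a candidate on fresh samples of growing size is a device of Angluin (1988).

## 2 Bounded alphabet sizes

When $M$ is finite, the Bonferroni design draws $\lceil\varepsilon^{-1}\log(M/\alpha)\rceil$ units from each population. It is valid and uses at most $(1+\log M/\lambda)\Delta$ units, which explains the second term in $R$. The results of this section also hold for $M=\infty$, where $R=L$. All proofs are in the Appendix.

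### 2.1 Separate and balanced designs

Call a design *separate* if, for every $p$ and $\ell$, the sample from population $\ell$ by itself contains all $j$ with $p_{\ell j}>\varepsilon$ with probability at least $1-\alpha$. Running a valid one-population stopping rule in each population gives such a design. Call a valid design *balanced* if it draws equally many units from all populations.

**Proposition 1.** *Let $R\ge4$. For every separate or balanced design there is $p\in\mathcal F$, with entries in $\{0,2\varepsilon\}$, such that $N^\star(p)\le2\Delta$ and $\mathbb E_p\tau\ge R\Delta/32$.*

### 2.2 An adaptive design

A design that follows new discoveries can be misled by many irrelevant categories, such as sequencing artefacts. Ours follows only those categories that keep appearing in a separate screening sample.

Put $A=1000$ and $b=\lceil1/\varepsilon\rceil$. The design runs in epochs $i=0,1,\dots$, each using fresh units, with parameters

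$$
s=2^i\lceil A\lambda/\varepsilon\rceil,\qquad h=\lceil s/(L\lambda)\rceil,\qquad d=Ls/h,\qquad \Gamma=e^{\varepsilon s}.
$$

Within an epoch, each population supplies two independent streams, whose units are drawn only when needed. The *search stream* is read unit by unit, and the *screening stream* in blocks of $b$ units. Category $j$ is a *suspect* at allocation $n$ if both of the following hold:

- for every $\ell$, it is absent from the first $n_\ell$ search units of population $\ell$;
- for some $\ell$, it appears in each of the first $\lceil n_\ell/b\rceil$ screening blocks of population $\ell$.

The smallest $\ell$ in the second condition is the suspect's *owner*. Let $Z(n)$ be the number of suspects. The set of suspects shrinks as $n$ increases.

The epoch maintains a real vector $t$, initially $t_\ell=s/h$, and the allocation $n_\ell=h\lceil t_\ell\rceil$. Let $Z_0$ be the initial number of suspects, and set $\hat R=\min\{L,\,1+\lambda^{-1}\log\max(Z_0,1)\}\le R$. The epoch repeats the following steps.

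1. If $Z(n)\le\Gamma$, draw a fresh sample with allocation $4n$ and stop the study.
2. Otherwise, inspect search units $n_\ell+1,\dots,2n_\ell$ of each population. Let $Y_{\ell j}$ count those containing $j$, and let $Y_j=\sum_\ell Y_{\ell j}$. Compute:
   - a population $g$ whose search units $n_g+1,\dots,n_g+h$ contain the most distinct suspects;
   - the fraction $\phi_\ell$ of suspects owned by $\ell$;
   - the average $\nu_\ell$ of $Y_{\ell j}/Y_j$ over the suspects, with $0/0=0$.
3. Replace $t$ by $t+\mathbf e_g+\phi+\nu$, where $\mathbf e_g$ is the $g$th coordinate vector.

After $\lceil Ad(1+\log\hat R)\rceil$ updates, the epoch is abandoned and the next one begins. The design does not use $M$.

**Theorem 2.1.** *This design is valid. There is a universal constant $C$ such that, for every $p\in\mathcal F$, $\mathbb E_p\tau$ is finite and*

$$
\mathbb E_p\tau\le C(1+\log R)\,\{N^\star(p)+\Delta+L\log(1+D)\},
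$$

*where $D$ is the number of categories with $\max_\ell p_{\ell j}>1/2$.*

The comparison with all possible confidence bounds rests on the next lemma. Let $q_{\ell j}=1-(1-p_{\ell j})^b$ be the probability that a block contains $j$.

**Lemma 2.2.** *For every $p\in\mathcal F$ there are a set $J$ of categories and a vector $m\in(0,\infty)^L$ such that*

$$
\sum_{j\in J}e^{-\langle m,p_j\rangle}\le e^{-1},\qquad \sum_{\ell}\sum_{j\notin J}q_{\ell j}^{\,m_\ell/b}\le1, \tag{3}
$$

*and $|m|\le C\{N^\star(p)+\Delta+L\log(1+D)\}$ for a universal constant $C$.*

Thus, whatever bound the oracle uses, a comparable effort finds the categories in $J$ and screens out the rest. In step 3, the term $\phi$ does the screening. The terms $\mathbf e_g$ and $\nu$ are two ways of searching, and they account for the two branches of the minimum defining $R$.

### 2.3 A matching lower bound

**Theorem 2.3.** *There are universal constants $c>0$ and $R_0$ such that the following holds for $R\ge R_0$. For every valid design there is $p\in\mathcal F$ with*

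$$
\mathbb E_p\tau\ge c\log R\ \{N^\star(p)+\Delta\}.
$$

*Moreover, all entries of $p$ are at most $2\varepsilon$, and every category with $p_j\ne0$ is relevant.*

Theorems 2.1 and 2.3 give (2). Since the example has no irrelevant categories, the loss is not caused by contamination.

The proof uses the following random populations. Fix integers $L\ge v_1>\dots>v_k=1$ and $2\le K_1\le M$, and reals $0<\delta\le1/2$ and $T\ge2\log K_1$. Put

$$
K_{i+1}=K_i^{\delta/4},\qquad x_i=1-K_i^{-1/T},\qquad T'=\lfloor(1-\delta)T\rfloor .
$$

Let $V_1=\{1,\dots,v_1\}$, and let $V_{i+1}$ be a uniformly random subset of $V_i$ of size $v_{i+1}$. Independently, give each category $j\le K_1$ a level in $\{1,\dots,k\}$, with

$$
\mathbb P(\text{level}\ge i)=K_i/K_1 .
$$

A category of level $i$ has prevalence $x_i$ in the populations of $V_i$ and zero in those of $V_1\setminus V_i$. Its prevalences outside $V_1$ are arbitrary nonrandom numbers. Categories $j>K_1$ have $p_j=0$.

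Each level is exhausted by about $T$ units from $V_i$, and the single population in $V_k$ serves all levels at once. However, the first $T'$ units from $V_i$ carry almost no information about $V_{i+1}$.

**Proposition 2.** *Consider any design. Let $\beta$ be the probability, averaged over this construction, that it stops with fewer than $kT'$ units in total and fewer than $T'$ units from $V_k$. Put*

$$
H=1+\sum_{i<k}\Big(1-\frac{v_{i+1}}{v_i}\Big),\qquad \kappa=2(\delta K_k)^{-1/2}+2kK_k^{-\delta}.
$$

*If $H>k(\beta+\kappa)$, then some realisation $p$ satisfies*

$$
N^\star(p)\le(1+\delta)T+1+\Delta\qquad\text{and}\qquad \mathbb E_p\tau\ge T'\{H-k(\beta+\kappa)\}.
$$

## 3 Unbounded alphabet sizes

Now let $M=\infty$, so that $1+\rho\asymp\log L$. To study the leading constant we consider, for $0<\theta\le1/10$, the class

$$
\mathcal G_\theta=\big\{p\in\mathcal F:\ \max_\ell p_{\ell j}\in\{0\}\cup(\varepsilon,\theta]\ \text{ for all }j\big\}.
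$$

Designs must still be valid on all of $\mathcal F$.

### 3.1 Impossibility of matching the oracle

**Theorem 3.1.** *Fix $L$, $\alpha$, $\theta$, a number $0<c<H_L-L\alpha$, and $C<\infty$. For all sufficiently small $\varepsilon$ and every valid design, there is $p\in\mathcal G_\theta$ with $\sum_jp_{\ell j}\le1$ for each $\ell$ and*

$$
\mathbb E_p\tau>c\,N^\star(p)+C/\varepsilon .
$$

*In particular, $\liminf_{\varepsilon\to0}\rho\ge H_L-L\alpha$.*

Since $C$ is arbitrary, a pilot study of any fixed multiple of $1/\varepsilon$ units does not remove the loss. Neither does a known bound on the total mass.

### 3.2 A recapture design with the optimal leading constant

The following design looks for a new category, waits for it to reappear, and then increases the allocation of the population where it did. Put $\gamma=\theta^2/L$ and $T_i=(1+\gamma)^i/\varepsilon$, and start from $t_\ell=T_0/L$. Round $i=0,1,\dots$ proceeds as follows.

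1. Extend the *main sample* to allocation $(\lceil t_\ell\rceil)_\ell$.
2. Draw $\lceil\{i+1+\log(1/\alpha)\}/\varepsilon\rceil$ auxiliary units from each population. Stop if all their categories are in the main sample. Otherwise, let $j$ be the first category that is not.
3. Draw auxiliary units, each from population $\ell$ with probability $t_\ell/T_i$, until $j$ appears. Let $g$ be the population of the last unit.
4. Replace $t$ by $t+\gamma T_i\{(1-\theta)\mathbf e_g+\theta\mathbf 1/L\}$.

Auxiliary units count towards $\tau$ but do not join the main sample.

**Theorem 3.2.** *The recapture design is valid. There is a constant $C$, depending only on $L$, $\alpha$ and $\theta$, such that for all $p\in\mathcal G_\theta$,*

$$
\mathbb E_p\tau\le\frac{\log L+3/\theta}{1-6\theta}\,N^\star(p)+\frac C\varepsilon .
$$

**Corollary 1.** *Let $c_L$ be the infimum of those $c$ with the following property: for some $C$ and every $\varepsilon$, some valid design satisfies $\mathbb E_p\tau\le cN^\star(p)+C/\varepsilon$ on $\mathcal G_\theta$. If $\alpha\le1/L$ and $\theta=(\log L)^{-1/2}$, then as $L\to\infty$,*

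$$
\log L-1\le c_L\le\log L+O(\sqrt{\log L}).
$$

This follows directly from Theorems 3.1 and 3.2.

## 4 Discussion

Sharing discoveries between populations can improve greatly on applying a stopping rule to each of them, but the oracle's gain cannot be fully recovered. The lower bounds hold even for a design that knows the prior in Proposition 2, so a correctly specified Bayesian model does not avoid them. Overlap is essential: on populations with disjoint supports the ratio is bounded (Remark A1).

Our upper bounds use independence between categories and compare with the best *fixed* allocation. They make no claim against an oracle that also adapts its allocation to the data. The constants in Theorem 2.1 were chosen to simplify the proof and are too large for practical use. The exact constant for fixed $L$ remains open, as does the leading constant when irrelevant categories are present.

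# Appendix

We regard the units of each population as generated in advance and revealed in order. We use $1-y\ge e^{-2y}$ for $0\le y\le1/2$, the inequality $\mathrm{KL}\le\chi^2$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use Chernoff's bound: if $X$ is a sum of independent variables in $[0,a]$ and $\mathbb EX\ge\mu$, then

$$
\mathbb P(X\le\mu/2)\le e^{-\mu/(8a)}. \tag{A1}
$$

Write $\pi_j(n)=\prod_\ell(1-p_{\ell j})^{n_\ell}$ for the probability that allocation $n$ misses $j$.

## A1 Proofs for Section 2

**Lemma A1.** *If a sample with allocation $n$ contains every category with $p_j\neq0$ with probability at least $1/2$, then $N^\star(p)\le|n|+\Delta$.*

*Proof.* Add a second sample of $\lceil\varepsilon^{-1}\log(1/\alpha)\rceil\le\lambda/\varepsilon$ units from each population. Set $U=\varepsilon$ if it contains no new category, and $U=1$ otherwise. Then $\mathbb P_p(U\le\varepsilon)\ge1/2$.

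Under any $p'$, the event $M_{\max}>U$ requires that the first sample miss some relevant category, and that the first such category also be absent from the second sample. Given the first sample, this has probability at most $\alpha$. ∎

### Proof of Proposition 1

Let $K=\lceil e^{\lambda R/2}\rceil$. Then $K\le M$, because $\log M\ge\lambda(R-1)$. For a separate design, give $K$ categories prevalence $2\varepsilon$ in every population. For a balanced design, do so in population 1 only. All other entries are zero.

In both cases $\lceil\log(2K)/(2\varepsilon)\rceil\le\Delta$ units from population 1 contain all $K$ categories with probability at least $1/2$. Hence $N^\star(p)\le2\Delta$ by Lemma A1.

In a population containing these categories, the first $\lfloor\log K/(8\varepsilon)\rfloor$ units miss each with probability at least $K^{-1/2}$. They therefore contain all of them with probability at most $e^{-\sqrt K}$. We may assume $\tau<\infty$ almost surely. Then, with probability at least $1-\alpha-e^{-\sqrt K}\ge1/2$, the design draws at least $\log K/(8\varepsilon)$ units from that population. In both cases $\mathbb E_p\tau\ge L\log K/(16\varepsilon)\ge R\Delta/32$. ∎

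### Proof of Lemma 2.2

By summability, (3) holds for the finite set $J=\{j:\max_\ell q_{\ell j}>1/2\}$ and all sufficiently large $m$. We may therefore assume $N^\star(p)<\infty$. Let $n$ and $U$ attain it, and put

$$
r_\ell=\lceil16(\varepsilon n_\ell+\lambda)\rceil\ge48,\qquad y_{\ell j}=\min\{1,\,p_{\ell j}/(2\varepsilon)\}.
$$

*Step 1: a necessary condition for certification.* We show that for every $\ell$,

$$
\sum_j\pi_j(n)\,y_{\ell j}^{\,r_\ell}\le e^{r_\ell}. \tag{A2}
$$

Fix $\ell$, and write $r=r_\ell$, $w_j=\pi_j(n)y_{\ell j}^r$ and $W=\sum_jw_j<\infty$. Suppose $W>e^r$.

Independently for each $j$, replace $p_j$ by $2\varepsilon\mathbf e_\ell$ with probability $\eta_j=e^{r/3}w_j/W\le1$. Since $\sum_j\eta_j=e^{r/3}$, the resulting array is almost surely in $\mathcal F$.

Let $P_j$ be the law of the presence–absence pattern of $j$ under $p$. Let $Q$ be that of a replaced category, and let $N$ be the number of presences. By Markov's inequality applied to $e^N$ for the second bound,

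$$
Q(N=0)\ge e^{-4\varepsilon n_\ell}\ge e^{-r/4},\qquad Q(N>r)\le e^{-r+2(e-1)\varepsilon n_\ell}\le e^{-3r/4}.
$$

So some replaced category is unseen, and $M_{\max}>\varepsilon$, except with probability $\exp(-e^{r/12})$.

Let $Q'$ be $Q$ conditioned on $N\le r$. Using $Q'$ in place of $Q$ changes the law of the data by at most $e^{r/3-3r/4}$ in total variation. A pattern with $i\le r$ presences, all in population $\ell$, has $Q$-probability at most $(2\varepsilon)^i$ and $P_j$-probability at least $p_{\ell j}^i\pi_j(n)$. Thus $dQ'/dP_j\le2/w_j$ whenever $w_j>0$, and

$$
\sum_j\mathrm{KL}\big((1-\eta_j)P_j+\eta_jQ'\,\big\|\,P_j\big)\le\sum_{j:w_j>0}\frac{2\eta_j^2}{w_j}=\frac{2e^{2r/3}}W\le2e^{-r/3}.
$$

By Pinsker's inequality, under the random replacement,

$$
\mathbb P(U\le\varepsilon<M_{\max})\ge\tfrac12-e^{-5r/12}-e^{-r/6}-\exp(-e^{r/12})>\alpha .
$$

This contradicts (1) and proves (A2).

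*Step 2: splitting the categories.* Put $\bar m_\ell=br_\ell\ge16n_\ell$. Call $j$ *light* if $\max_\ell p_{\ell j}\le1/2$. For light $j$ define

$$
\zeta_{\ell j}=e^{-\langle\bar m,p_j\rangle}q_{\ell j}^{\,r_\ell}.
$$

We have $e^{-\langle\bar m,p_j\rangle}\le\pi_j(n)$ and $q_{\ell j}\le\min(1,bp_{\ell j})\le4y_{\ell j}$. So (A2) gives $\sum_{j\text{ light}}\zeta_{\ell j}\le(4e)^{r_\ell}$. Also $\zeta_{\ell j}\le(bp_{\ell j}e^{-bp_{\ell j}})^{r_\ell}\le e^{-r_\ell}$. Therefore

$$
\sum_\ell\sum_{j\text{ light}}\zeta_{\ell j}^4\le\sum_\ell(4e^{-2})^{r_\ell}\le Le^{-8\lambda}\le e^{-4}. \tag{A3}
$$

Set $m_\ell=8\bar m_\ell+2\log(1+D)$, which has the required total. Let $J$ consist of the $D$ categories that are not light, together with each light $j$ for which $e^{-\langle\bar m,p_j\rangle}\le q_{\ell j}^{r_\ell}$ for some $\ell$. There are three cases.

- If $j$ is not light, then $e^{-\langle m,p_j\rangle}\le e^{-4}/(1+D)$.
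- If $j\in J$ is light, then $e^{-\langle m,p_j\rangle}\le\zeta_{\ell j}^4$ for some $\ell$.
- If $j\notin J$, then $q_{\ell j}^{m_\ell/b}\le q_{\ell j}^{8r_\ell}\le\zeta_{\ell j}^4$ for every $\ell$.

Summing and using (A3) gives (3). ∎

### Proof of Theorem 2.1

In every epoch, $t_\ell\ge1$, $n_\ell\ge s\ge b$ and $L\le d\le L^2\lambda$. An epoch ending at allocation $n$ uses at most $2|n|$ search units, $2|n|$ screening units and $4|n|$ final units. Each update increases $|t|$ by at most 3. Hence an epoch uses at most

$$
C\,Ls\,(1+\log R) \tag{A4}
$$

units, with $C$ universal.

All allocations visited lie in the nonrandom set $\mathcal N$ of vectors whose coordinates are multiples of $h$ in $[s,\,8AL^3\lambda h]$. With $\Lambda=L/\alpha\ge20$, we have $\log|\mathcal N|\le\Lambda\log(8A\Lambda^4)$, $d\le\Lambda^3$ and $\Gamma\ge\Lambda^{A}$. It follows that

$$
3|\mathcal N|\exp\{4-\Gamma/(256d)\}\le1/\Gamma . \tag{A5}
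$$

*Step 1: validity.* For fixed $n$, the count $Z(n)$ is a sum of independent indicators with finite mean. By (A1) and (A5), with probability at least $1-1/\Gamma$, every $n\in\mathcal N$ with $Z(n)\le\Gamma$ has $\mathbb EZ(n)\le2\Gamma$.

If $p_{\ell j}>\varepsilon$, then $q_{\ell j}\ge1/2$, so

$$
\mathbb P(j\text{ is a suspect at }n)\ge\pi_j(n)\,2^{-\lceil n_\ell/b\rceil}\ge\tfrac12\pi_j(n)e^{-\varepsilon n_\ell}.
$$

Since $\pi_j(4n)\le\pi_j(n)e^{-3\varepsilon n_\ell}$ and $n_\ell\ge s$, we obtain

$$
\sum_{j\text{ relevant}}\pi_j(4n)\le2\,\Gamma^{-2}\,\mathbb EZ(n).
$$

The final sample is fresh. An epoch therefore stops the study with $M_{\max}>\varepsilon$ with probability at most $5/\Gamma$. In epoch $i$ we have $\Gamma\ge\Lambda^{A2^i}$, so these probabilities sum to less than $\alpha$.

*Step 2: classification of suspects.* Take $J$ and $m$ from Lemma 2.2, and consider an epoch with $Ls\ge|m|$. In Steps 2–4, replace $m$ by $m+s\mathbf 1$. Then (3) still holds, $m_\ell\ge s$, and $|m|\le2Ls=2hd$. Write $a_j=\langle m,p_j\rangle$, so that $a_j\ge1$ on $J$.

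Fix $n\in\mathcal N$ and write $Z=Z(n)$. Call a suspect *clearable* if its owner $\ell$ has $n_\ell\le m_\ell$. Call it *findable* if $j\in J$ and $\langle n,p_j\rangle\le a_j$.

A category in $J$ is a suspect of neither kind with probability at most $e^{-a_j}$. For a category outside $J$, the probability is at most $\sum_\ell q_{\ell j}^{m_\ell/b}$. The number of such suspects is thus a sum of independent indicators with mean at most 2. By the exponential Markov inequality, it exceeds $\Gamma/4$ with probability at most $e^{4-\Gamma/4}$. Outside this event, $Z>\Gamma$ implies one of the following:

- (a) at least $Z/4$ suspects are clearable;
- (b) at least $Z/2$ suspects are findable.

*Step 3: two estimates in case (b).* Keep $n$ fixed. Condition on the suspects and their owners, and suppose that $Z>\Gamma$ and (b) holds. The search units beyond $n$ are independent of this conditioning.

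Conditioning on the presence of $j$ in one unit and applying Jensen's inequality gives

$$
\mathbb E\,\frac{Y_{\ell j}}{Y_j}\ge\frac{n_\ell p_{\ell j}}{1+\langle n,p_j\rangle}.
$$

The variables $\xi_j=\sum_\ell(m_\ell/n_\ell)Y_{\ell j}/Y_j$ are independent and lie in $[0,2L]$. For findable $j$, their mean is at least $a_j/(1+a_j)\ge1/2$. By (A1), except with probability $e^{-\Gamma/(64L)}$,

$$
\sum_\ell\frac{m_\ell}{n_\ell}\,\nu_\ell\ge\frac18 . \tag{A6}
$$

Next suppose, in addition, that $u=\log Z\le L\lambda$. By (3), at most $\sqrt Z\le Z/4$ members of $J$ have $a_j\le u/2$. So at least $Z/4$ suspects have $a_j>u/2$. Each of them satisfies

$$
\sum_\ell\frac{m_\ell}h\min(1,hp_{\ell j})\ge\frac u2 .
$$

Indeed, if $hp_{\ell j}\le1$ for all $\ell$, the sum equals $a_j$. Otherwise $h\ge2$, so $h\le2s/(L\lambda)$, and a single term is at least $s/h\ge u/2$.

The next $h$ units of population $\ell$ contain $j$ with probability at least $\frac12\min(1,hp_{\ell j})$. The weights $m_\ell/h$ sum to at most $2d$. Hence, for some $\ell$, these units contain at least $Zu/(32d)$ suspects on average. By (A1) and the choice of $g$, except with probability $e^{-\Gamma/(256d)}$,

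$$
\text{the next $h$ search units of population $g$ contain at least }\frac{Z\log Z}{64d}\text{ suspects.} \tag{A7}
$$

By (A5), with probability at least $3/4$, the conclusions of Steps 2 and 3 hold for all $n\in\mathcal N$ at once. In particular, they hold at the allocations chosen by the design. We work on this event.

*Step 4: counting the updates.* Suppose the epoch is abandoned, after $I=\lceil Ad(1+\log\hat R)\rceil$ updates.

The quantity $\sum_\ell\min(t_\ell,1+m_\ell/h)$ is nondecreasing and stays in $[L,L+2d]$. In case (a), the term $\phi$ increases it by at least $1/4$. So at most $8d$ updates fall under (a).

Suppose $\hat R<L$. Then $\lambda\le\log Z\le\lambda\hat R\le L\lambda$ before every update. By (A7), each update in case (b) multiplies $\log Z$ by at most $1-1/(64d)$, and no update increases $Z$. Hence

$$
I\le8d+1+64d\log\hat R,
$$

which contradicts the definition of $I$.

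Suppose instead $\hat R=L$. The quantity $\sum_\ell(m_\ell/h)\log(ht_\ell/s)$ starts at zero and is nondecreasing. Since $\nu_\ell\le1\le t_\ell$ and $ht_\ell\le n_\ell$, by (A6) each update in case (b) increases it by at least

$$
\sum_\ell\frac{m_\ell}h\log\Big(1+\frac{\nu_\ell}{t_\ell}\Big)\ge\frac12\sum_\ell\frac{m_\ell}{n_\ell}\,\nu_\ell\ge\frac1{16}.
$$

After $I$ updates it is at most $2d\log(1+3IL/d)$. Thus $y=I/d$ satisfies $y\le8+32\log(1+3Ly)$. This is false for $y\ge1000(1+\log L)$.

So every epoch with $Ls\ge|m|$ stops the study with probability at least $3/4$.

*Step 5: expected sample size.* The first such epoch has $Ls\le2A\Delta+2|m|$, where $m$ is the vector of Lemma 2.2. The bound (A4) doubles from one epoch to the next. From this epoch on, the probability of continuing is multiplied by at most $1/4$ each time. Summing the two geometric series proves the theorem. ∎

**Remark A1.** If no category occurs in two populations, every findable suspect is clearable. All updates then fall under (a). Setting $\hat R=1$ in the design preserves validity and, on such populations, gives the bound of Theorem 2.1 without the factor $1+\log R$.

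### Proof of Proposition 2

The hypothesis forces $\kappa<1$. We may assume $T'\ge1$, since otherwise only the bound on $N^\star$ in Step 3 is needed.

Follow the design until time $\min(\tau,kT')$, and then sample the populations cyclically. Let $\sigma_i$ be the time at which this process draws its $T'$th unit from $V_i$. These times are bounded and nondecreasing in $i$. For $i<k$, let $W_i\le T'$ be the number of units drawn from $V_i\setminus V_{i+1}$ by time $\sigma_i$. The sets $V_i\setminus V_{i+1}$ and $V_k$ are disjoint, so

$$
X:=T'+\sum_{i<k}W_i\le\min(\sigma_k,\,kT'). \tag{A8}
$$

*Step 1: level $i$ masks the higher levels.* Fix $i<k$. Consider the joint law $P$ of three objects: the chain $(V_1,\dots,V_k)$, the truncated levels $\min(\text{level}_j,i)$, and the observations up to $\sigma_i$. Let $B$ be the set of categories of level at least $i$, so that $\mathbb E|B|=K_i$. Let $Q$ be the corresponding law when every category in $B$ is given level exactly $i$. The first two objects have the same law under $P$ and $Q$, and we condition on them.

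Under $P$, each $j\in B$ has level above $i$ with probability $\eta=K_{i+1}/K_i$. The likelihood of the past observations factorises over categories, and the design's choices contribute factors that do not involve the levels. The levels therefore remain independent given the past. Let $\omega_j$ be the posterior probability that $j\in B$ has level above $i$.

Consider the likelihood ratio of a higher level against level $i$. A unit from outside $V_i$ leaves it unchanged. A unit from $V_i$ multiplies it by at most $(1-x_i)^{-1}$, because the prevalence at a higher level lies in $[0,x_i]$. Hence, up to time $\sigma_i$,

$$
\omega_j\le\eta\,(1-x_i)^{-T'}\le\eta K_i^{1-\delta}.
$$

Also, $\omega_j$ is a martingale with mean $\eta$. Just before each of the first $T'$ units from $V_i$, we therefore have

$$
\mathbb E\,\omega_j^2\le\eta^2K_i^{1-\delta}.
$$

Given the past, the entries $j\in B$ of such a unit are independent Bernoulli variables. Their means lie in $[(1-\omega_j)x_i,\,x_i]$ under $P$ and equal $x_i$ under $Q$. Since $x_i\le T^{-1}\log K_i\le1/2$, entry $j$ has divergence at most

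$$
\frac{(\omega_jx_i)^2}{x_i(1-x_i)}\le2x_i\omega_j^2 .
$$

All other entries, and all units from outside $V_i$, have the same conditional law under $P$ and $Q$. The chain rule and the identity $K_i^\delta=K_{i+1}^4$ give

$$
\mathrm{KL}(P\|Q)\le T'\cdot2x_i\cdot K_i\cdot\eta^2K_i^{1-\delta}\le\frac{2\log K_i}{K_{i+1}^2}.
$$

As $\log K_i=(4/\delta)\log K_{i+1}\le4K_{i+1}/\delta$, Pinsker's inequality yields $\mathrm{TV}(P,Q)\le2(\delta K_k)^{-1/2}$.

*Step 2: the wasted effort.* Under $Q$, the set $V_{i+1}$ is still uniform given $V_1,\dots,V_i$ and the observations up to $\sigma_i$. So $\mathbb E_QW_i=T'(1-v_{i+1}/v_i)$. Applying Step 1 for each $i$ gives

$$
\mathbb EX\ge T'\{H-2k(\delta K_k)^{-1/2}\}. \tag{A9}
$$

*Step 3: the oracle.* Draw $\lceil(1+\delta)T\rceil$ units from the population in $V_k$. A category of level $i$ is missed with probability at most $K_i^{-1-\delta}$. Averaged over the construction, the expected number missed is at most $\sum_iK_i^{-\delta}\le kK_k^{-\delta}$.

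Let $G$ be the set of realisations $p$ for which this expected number is at most $1/2$. By Markov's inequality, $\mathbb P(G^c)\le2kK_k^{-\delta}$. On $G$, Lemma A1 gives the stated bound on $N^\star(p)$.

Finally, (A8) implies $\mathbb P(\tau<X)\le\beta$. With (A9),

$$
\mathbb E[\tau\mathbf 1_G]\ge\mathbb EX-kT'\{\beta+\mathbb P(G^c)\}\ge T'\{H-k(\beta+\kappa)\}.
$$

Some $p\in G$ has $\mathbb E_p\tau$ at least this large. ∎

### Proof of Theorem 2.3

All $o(1)$ terms refer to $R\to\infty$ and are uniform in the other parameters. Apply Proposition 2 with

$$
\delta=\tfrac12,\qquad k=\lfloor\tfrac14\log_8R\rfloor,\qquad v_i=2^{k-i},\qquad K_1=\lceil e^{\lambda\sqrt R}\rceil,\qquad T=\Delta .
$$

Recall that $L\ge R$ and $\log M\ge\lambda(R-1)$. For large $R$ we thus have $v_1\le L/2$, $K_1\le M$ and $x_1\le T^{-1}\log K_1\le2\varepsilon\le1/2$. Moreover, $\log K_k\ge\lambda R^{1/4}$, so $K_k\ge L^{R^{1/4}}$ and $\kappa=o(1)$. Here $H=(k+1)/2$.

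Call the populations outside $V_1$ *homes*, and distribute the $K_1$ categories among them as evenly as possible. Each category has prevalence $2\varepsilon$ in its own home and zero in the other homes. All $K_1$ categories are then relevant, and each home has at least $K_1/(2L)$ of them.

Put $r=\lfloor\log K_k/(16\varepsilon)\rfloor$. Call a category *late* if it has level $k$ and is absent both from the first $T'$ units of $V_k$ and from the first $r$ units of its home. Given the chain, categories are late independently, each with probability

$$
\frac{K_k}{K_1}(1-x_k)^{T'}(1-2\varepsilon)^r\ge\frac{K_k^{1/4}}{K_1}.
$$

So every home has a late category, except with probability $L\exp\{-K_k^{1/4}/(2L)\}=o(1)$.

On this event, suppose the design finds all relevant categories with fewer than $T'$ units from $V_k$. It must then draw more than $r$ units from every home, and hence at least $R^{1/4}\Delta/32$ units in total. For large $R$ this exceeds $kT'$. Validity therefore gives $\beta\le\alpha+o(1)$.

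For large $R$, Proposition 2 now provides $p$ with $N^\star(p)+\Delta\le4\Delta$ and

$$
\mathbb E_p\tau\ge\Big(\frac\Delta2-1\Big)\,k\,\Big(\frac12-\frac1{10}-o(1)\Big)\ge\frac{k\Delta}6 .
$$

Since $k$ is of order $\log R$, the theorem follows. ∎

## A2 Proofs for Section 3

### Proof of Theorem 3.1

Choose $\delta\in(0,1/2]$ with $(1-\delta)(H_L-L\alpha)>(1+\delta)c$. Apply Proposition 2 with

$$
k=L,\qquad v_i=L-i+1,\qquad K_1=\lfloor\varepsilon^{-1/2}\rfloor,\qquad T=\frac{\log K_k}{2\varepsilon}.
$$

Then $H=H_L$, and

$$
\varepsilon<1-e^{-2\varepsilon}=x_k\le x_1\le T^{-1}\log K_1=2\varepsilon(4/\delta)^{L-1}.
$$

For small $\varepsilon$, we have $T\ge2\log K_1$, every realisation belongs to $\mathcal G_\theta$, and each population has total mass at most $K_1x_1\le1$.

Each category has level $k$ and is absent from the first $T'$ units of $V_k$ with probability at least $K_k^\delta/K_1$, independently of the others. Such a category is relevant and occurs in no other population. Hence $\beta\le\alpha+\exp(-K_k^\delta)$.

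As $\varepsilon\to0$, we have $K_k\to\infty$, $\kappa\to0$ and $\varepsilon T\to\infty$. Proposition 2 gives $p$ with

$$
N^\star(p)\le(1+\delta+o(1))\,T,\qquad \mathbb E_p\tau\ge\{(1-\delta)(H_L-L\alpha)-o(1)\}\,T,
$$

uniformly over valid designs. Both $C/\varepsilon$ and $\Delta$ are $o(T)$, so both claims follow. ∎

### Proof of Theorem 3.2

*Step 1: validity.* Suppose the main sample misses a relevant category in round $i$. The first such category is absent from the auxiliary units of step 2 with probability at most $\alpha e^{-i-1}$. Summing over $i$ proves validity.

*Step 2: the oracle allocation.* Let $p\in\mathcal G_\theta$, and consider from now on only categories with $p_j\ne0$. They are all relevant and finite in number, so $N^\star(p)<\infty$ by Lemma A1. Let $n^\star$ attain $N^\star(p)$. By (1), this allocation finds all of them with probability at least $1/2-\alpha\ge2/5$. Hence $\sum_j\pi_j(n^\star)\le\log(5/2)<1$.

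Since $1-y\ge e^{-y/(1-\theta)}$ on $[0,\theta]$, the vector $m=n^\star/(1-\theta)$ satisfies

$$
\sum_je^{-\langle m,p_j\rangle}\le1 . \tag{A10}
$$

*Step 3: categories missing from the main sample.* In round $i$ we have $|t|=T_i$ and $t_\ell\ge\theta T_i/L$. Thus $\langle t,p_j\rangle\ge\theta\varepsilon T_i/L$ for every $j$.

Let $E_i$ be the event that round $i$ is reached and some $j$ missing from the main sample has $\langle m,p_j\rangle<(1-\theta)\langle t,p_j\rangle$. Any such $j$ satisfies

$$
\langle t,p_j\rangle>\langle m,p_j\rangle+\gamma\varepsilon T_i .
$$

Let $n$ be the current allocation of the main sample. The process $\mathbf 1\{j\text{ is missing from it}\}\,e^{\langle n,p_j\rangle}$ is a nonnegative supermartingale starting at 1. Its maximal inequality and (A10) give $\mathbb P(E_i)\le e^{-\gamma\varepsilon T_i}$.

*Step 4: a bounded potential.* Let $I$ be the round in which the design stops. Define

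$$
\Psi_i=\sum_\ell m_\ell\log(t_\ell/T_i)\in\big[-|m|\log(L/\theta),\ 0\big],
$$

using the value of $t$ at the start of round $i$. Given the history before the recapture step, $g=\ell$ with probability $t_\ell p_{\ell j}/\langle t,p_j\rangle$. We have $\gamma T_i/t_g\le\theta$, and $\log(1+z)\ge(1-\theta)z$ on $[0,\theta]$. So on $\{I>i\}$, the conditional mean of $\Psi_{i+1}-\Psi_i$ is at least

$$
(1-\theta)^2\gamma T_i\,\frac{\langle m,p_j\rangle}{\langle t,p_j\rangle}-\gamma|m| .
$$

Let $i_0$ be the first index with $T_{i_0}\ge|m|/\theta$, so that $T_{i_0}\le2|m|/\theta+1/\varepsilon$. For $i\ge i_0$, Step 3 and the inequality $(1-\theta)^3-\theta\ge1-4\theta$ give

$$
\mathbb E[\Psi_{i+1}-\Psi_i;\ I>i]\ge\gamma T_i\big\{(1-4\theta)\,\mathbb P(I>i)-e^{-\gamma\varepsilon T_i}\big\}.
$$

The partial sums of the left side telescope and are at most $|m|\log(L/\theta)$. Since $\gamma T_i=T_{i+1}-T_i$ and $\varepsilon T_i=(1+\gamma)^i$, summing over $i\ge i_0$ yields

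$$
\mathbb E\,T_I\le\frac{\log(L/\theta)+2/\theta}{1-4\theta}\,|m|+\frac{C_1}\varepsilon .
$$

Here and below, the constants depend only on $L$, $\alpha$ and $\theta$.

*Step 5: auxiliary units.* The recapture step takes at most $L/(\theta\varepsilon)$ units on average. So round $i$, if reached, uses on average at most $C_2(i+1)/\varepsilon$ auxiliary units. Their expected total is at most

$$
C_2\,\mathbb E(I+1)^2/\varepsilon\le\theta\,\mathbb E\,T_I+C_3/\varepsilon .
$$

The main sample has at most $T_I+L$ units, so $\mathbb E_p\tau\le(1+\theta)\mathbb E\,T_I+C_4/\varepsilon$. The theorem follows from $|m|=N^\star(p)/(1-\theta)$, the bound $\log(1/\theta)\le1/\theta$, and

$$
\frac{1+\theta}{(1-\theta)(1-4\theta)}\le\frac1{1-6\theta}. \qquad ∎
$$
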